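\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}

\title{Learning with Changing Features without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk guarantee of Dhurandhar, Hanneke
and Yang for least squares regression with an unknown change time. The
fitted values are written exactly as an average of sign vectors, after
which one exponential moment gives the bound. No covering numbers,
approximation errors or ghost sample are involved. The proof rests on
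Sauer's lemma and Hoeffding's lemma, and we include a few lines proving
each.

The argument also settles the dependence on the range $B$ of the data. It
gives the coefficient $4B^2$ where the original statement has $22B$, and we
show that $4B^2$ is the smallest valid coefficient. The inequality as
printed is therefore true exactly when $B\le 11/2$. Our proof establishes it
throughout that range and corrects it outside.
\end{abstract}

\section{Introduction}

When a factory installs a new sensor, or a retailer's customers change their
habits, the regression model that suited the early records may not suit the
later ones. Usually nobody knows when the change took effect. Dhurandhar,
Hanneke and Yang \cite{dhy} proposed trying every split of the data, fitting
a model on each side, and keeping the split with the least squared error.
Their main theorem bounds the excess risk of this rule in terms of the
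pseudo-dimensions of the two model classes, without assuming that either
class contains the truth.

Their proof approximates both classes by finite covers. This calls for a
theorem on the size of the covers, a choice of scale, and error estimates
for passing to the covers and back. All of this can be avoided. A number in
$[-1,1]$ is the mean of the sign obtained by comparing it with a uniformly
random threshold. The excess risk is controlled by a \emph{linear} function
of the fitted values, so rounding them to signs in this way loses nothing.
And at each threshold, the pseudo-dimension directly limits the number of
sign vectors.

The paper proceeds as follows. In Section~\ref{sec:theory}, we prove the
guarantee by this method, and note that the same proof handles new features,
a coarser search and several change times. In Section~\ref{sec:sharp}, we
show that the resulting coefficient cannot be lowered. This matters because
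the statement in \cite{dhy} is missing a factor of $B$: it is false for every
$B>11/2$, and for all other $B$ it follows from our bound. That section is
not needed for the proof of the guarantee. The supplement
(Section~\ref{sec:supp}) proves the two classical facts on which the
guarantee rests.

\section{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{dhy}.
It applies Hoeffding's inequality over sup-norm covers, whose size it takes
from \cite[Theorem 12.2]{ab}. That result is in turn proved by quantization
and a multivalued extension of Sauer's lemma. We need only the binary lemma,
and none of the approximation steps.

Reducing real-valued functions to their level sets is an old idea, used by
Vapnik for bounded losses \cite[Chapter 5]{vapnik}. The closest works in
technique are those of Baraud \cite{baraud} and Portier \cite{portier}.
Baraud applies Sauer's lemma one level at a time, and observes that finite
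pseudo-dimension permits this. He bounds expected suprema through
symmetrization, so a tail bound by his route needs a concentration
inequality in addition. Portier combines the level set formula with Jensen's
inequality inside an exponential moment. He obtains tail bounds for
i.i.d.\ samples by symmetrizing twice. Our proof uses both the level-by-level
count and this form of Jensen's inequality, and we claim neither as new. The
difference is that we first cancel the quadratic terms, by the standard
basic inequality for least squares \cite{vdg}, and then threshold the
predictions rather than the losses. The possible sign vectors are then
nonrandom, so no symmetrization is needed.

Another route to bounds of this type is chaining with the packing estimate of
Haussler \cite{haussler}; see \cite{ahmw} for recent results on real-valued
classes. Chaining removes logarithmic factors from uniform convergence
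bounds, at the price of considerably more machinery. The theorem considered
here allows those factors.

\section{Framework and Analysis}
\label{sec:theory}

We work in the setting of \cite{dhy}. The points $x_1,\ldots,x_m\in\X$ are
fixed and $B\ge1$. The response vector $Y=(Y_1,\ldots,Y_m)$ has independent
coordinates in $[-B,B]$ and mean $\eta$. For $j\in\{1,2\}$, the class $\H_j$
consists of functions $\X\to[-B,B]$ and has pseudo-dimension $p_j$, where
$1\le p_j\le m$. This means that $p_j$ is the largest number of pairs
$(z_i,u_i)\in\X\times\reals$ for which the comparisons $h(z_i)\le u_i$ take
every combination of truth values as $h$ ranges over $\H_j$.

A triple $(h_1,h_2,t_0)\in\H_1\times\H_2\times\{1,\ldots,m+1\}$ matters only
through its vector of predictions
\[
y=\big(h_1(x_1),\ldots,h_1(x_{t_0-1}),\,h_2(x_{t_0}),\ldots,h_2(x_m)\big).
\]
Let $\Pred$ be the set of these vectors. With the Euclidean norm, the risk
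and the empirical risk are
\[
R^*(y)=\frac1m\|y-\eta\|^2,\qquad \hat R(y)=\frac1m\|y-Y\|^2 .
\]

\begin{center}
\fbox{\parbox{0.8\linewidth}{The \textbf{Search-and-Split} algorithm of
\cite{dhy} returns a triple whose vector $\hat y$ minimizes $\hat R$ over
$\Pred$.}}
\end{center}

Fix a minimizer $y^*$ of $R^*$ over $\Pred$, and let
$\Delta=R^*(\hat y)-R^*(y^*)$ be the excess risk. As in \cite{dhy}, the
minimizers are taken to exist; ties may be broken in any measurable way. Fix
$\delta\in(0,1)$. Theorem~1 of \cite{dhy} asserts that, with probability at
least $1-\delta$,
\begin{equation}
\label{eqn:printed}
\Delta\le 22B\,\Psi,\qquad
\Psi=\sqrt{\frac{2\ln(2(m+1)/\delta)+\sum_{j=1}^2 3p_j\ln(emB/p_j)}{m}} .
\end{equation}

We use two classical facts. A set $V\subseteq\{\pm1\}^m$ \emph{shatters} a
set $I$ of coordinates if its restrictions to $I$ include all $2^{|I|}$
patterns.

\begin{fact}[Sauer's lemma \cite{sauer}]
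\label{fact:sauer}
If $1\le p\le m$ and $V\subseteq\{\pm1\}^m$ shatters no set of more than $p$
coordinates, then $|V|\le(em/p)^p$.
\end{fact}

\begin{fact}[Hoeffding's lemma \cite{hoeffding}]
\label{fact:hoeffding}
If the random variable $Z$ takes values in $[-1,1]$, then
$\E e^{a(Z-\E Z)}\le e^{a^2/2}$ for all $a\in\reals$.
\end{fact}

\begin{theorem}
\label{thm:main}
Let $N=(m+1)(em/p_1)^{p_1}(em/p_2)^{p_2}$. Outside an event of probability
at most $\delta$,
\[
\Delta\le 4B^2\sqrt{\frac{2\ln(N/\delta)}{m}} .
\]
\end{theorem}

\begin{proof}
Dividing all functions and responses by $B$ divides both risks by $B^2$ and
preserves $p_1,p_2$, so assume $B=1$. Put $\xi=Y-\eta$. Expanding
$\|\hat y-\eta-\xi\|^2\le\|y^*-\eta-\xi\|^2$ gives
\begin{equation}
\label{eqn:basic}
m\Delta/2\le\langle\xi,\hat y-y^*\rangle .
\end{equation}

Let $s_u(y)$ be the vector whose $t$-th coordinate is $+1$ if $y_t>u$ and
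$-1$ otherwise. Every $y\in[-1,1]^m$ satisfies
\begin{equation}
\label{eqn:average}
y=\frac12\int_{-1}^1 s_u(y)\,du .
\end{equation}
For each $u$, the nonrandom set $V_u=\{s_u(y):y\in\Pred\}$ has at most $N$
elements. Indeed, by the definition of $p_j$, the vectors
$s_u(h(x_1),\ldots,h(x_m))$ with $h\in\H_j$ shatter no set of more than $p_j$
coordinates. By Fact~\ref{fact:sauer} there are at most $(em/p_j)^{p_j}$ of
them. An element of $V_u$ is determined by one such vector for each $j$ and
one of the $m+1$ values of $t_0$.

For $\lambda>0$, \eqref{eqn:basic}, \eqref{eqn:average} and Jensen's
inequality give\footnote{The last integrand is measurable. For each $v$, the
set $\{u:v\in V_u\}$ is a union of intervals of positive length, so it has
countably many components and is Borel.}
\[
e^{\lambda m\Delta/2}
\le\frac12\int_{-1}^1 e^{\lambda\langle\xi,\,s_u(\hat y)-y^*\rangle}\,du
\le\frac12\int_{-1}^1\sum_{v\in V_u}e^{\lambda\langle\xi,\,v-y^*\rangle}\,du .
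\]
Since $|v_t-y_t^*|\le2$, independence and Fact~\ref{fact:hoeffding} bound the
expectation of each summand by $e^{2\lambda^2m}$. Hence
$\E e^{\lambda m\Delta/2}\le Ne^{2\lambda^2m}$. For $\epsilon>0$, Markov's
inequality with $\lambda=\epsilon/8$ yields
\[
\Prob(\Delta>\epsilon)\le Ne^{2\lambda^2m-\lambda m\epsilon/2}
=Ne^{-m\epsilon^2/32},
\]
which equals $\delta$ when $\epsilon=4\sqrt{2\ln(N/\delta)/m}$.
\end{proof}

Comparing term by term,
\[
2\ln(N/\delta)=2\ln((m+1)/\delta)+\sum_{j=1}^2 2p_j\ln(em/p_j)\le m\Psi^2 ,
\]
so we recover the bound in its original form.

\begin{corollary}
\label{cor:main}
For every $B\ge1$, we have $\Prob(\Delta\le4B^2\Psi)\ge1-\delta$. In
particular, if $B\le11/2$, then \eqref{eqn:printed} holds with probability at
least $1-\delta$.
\end{corollary}

\paragraph{Application to New Features:}
No relation between $\H_1$ and $\H_2$ was assumed. We may thus let $\H_1$
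depend on $d$ features and $\H_2$ on those and $k$ more. This gives
Corollary~2 of \cite{dhy}, for risks normalized by $m$, with coefficient
$4B^2$.

\paragraph{Remarks on Searching a Grid:}
Suppose $t_0$ is restricted to a fixed subset of $\{1,\ldots,m+1\}$ that
comes within $g$ of every time. The proof applies unchanged to the smaller
set of prediction vectors. Moving the optimal split to the grid alters at
most $g$ squared errors, each lying in $[0,4B^2]$. So the bound of
Theorem~\ref{thm:main}, relative to the unrestricted optimum, grows by at
most $4B^2g/m$.

\paragraph{Remarks on Several Change Times:}
The structure of $\Pred$ entered only through the bound on $|V_u|$. With $K$
change times and classes of pseudo-dimensions
$p_1,\ldots,p_{K+1}\in\{1,\ldots,m\}$, the same count proves
Theorem~\ref{thm:main} with $N=(m+1)^K\prod_{j=1}^{K+1}(em/p_j)^{p_j}$.

\section{Optimal Coefficient}
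\label{sec:sharp}

The first step of the proof in \cite{dhy} applies Hoeffding's inequality to
squared losses and records a deviation proportional to $B$. These losses
range over $[0,4B^2]$, so the deviation should be proportional to $B^2$. (The
supplementary Theorem~A1 of that paper does carry a factor $B^2$.)

The statement itself is affected. To see this we use a class of two
functions, a familiar hard case for squared loss (cf.\ \cite{lbw}). Let
$\H_1=\H_2$ consist of the constants $B$ and $-B$, so that $p_1=p_2=1$. Let
$Y_t=B\sigma_t$, where the $\sigma_t$ are independent signs with mean
$\theta\in(0,1/2]$. Then $y^*=(B,\ldots,B)$, and whenever $\hat y=-y^*$ we
have
\[
\Delta=B^2(1+\theta)^2-B^2(1-\theta)^2=4B^2\theta .
\]
For instance, take $m=1$, $B=100$, $\theta=1/2$ and $\delta=1/5$. Then
$\Delta=20000$ with probability $1/4$, whereas
$22B\Psi=2200\sqrt{2\ln20+6\ln(100e)}<14000$. Large samples from the same
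example identify the exact coefficient.

\begin{theorem}
\label{thm:sharp}
Let $B\ge1$ and $0\le c<4B^2$. There are $\theta$, $m$ and $\delta$ for which
the example above has $\Prob(\Delta>c\Psi)>\delta$.
\end{theorem}

\begin{proof}
Since $-\ln(1-\theta^2)/\theta^2\to1$ as $\theta\to0$, we can fix
$\theta\in(0,1/2]$ with
\begin{equation}
\label{eqn:theta}
c\sqrt{-\ln(1-\theta^2)}<4B^2\theta .
\end{equation}
Let $m=r^2$ for an integer $r\ge7$, and let $n=m-6r$. Call a sequence
$\sigma\in\{\pm1\}^m$ \emph{bad} if its first $3r$ and last $3r$ entries are
$-1$, and all partial sums of its $n$ middle entries have absolute value less
than $3r/2$. By Kolmogorov's maximal inequality, the partial sums of $n$
independent uniform signs reach absolute value $a$ with probability at most
$n/a^2$. For $a=3r/2$ this is at most $4/9$, so there are more than $2^{n-1}$
bad sequences.

In a bad sequence, any block of consecutive middle entries has sum less than
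$3r$. Hence every nonempty prefix or suffix of the sequence has negative sum.
Each $y\in\Pred$ other than $-y^*$ equals $B$ exactly on a nonempty prefix or
suffix $I$, and
\[
\hat R(y)-\hat R(-y^*)=-\frac{4B^2}{m}\sum_{t\in I}\sigma_t>0 .
\]
A bad sequence therefore forces $\hat y=-y^*$.

The sum $S$ of a bad sequence is at least $-8r$, so its probability is
\[
2^{-m}(1-\theta^2)^{m/2}\Big(\frac{1+\theta}{1-\theta}\Big)^{S/2}
\ge 2^{-m}(1-\theta^2)^{m/2}\,3^{-4r}.
\]
Summing over bad sequences gives $\Prob(\Delta=4B^2\theta)>\delta$ for
\[
\delta=2^{-6r-1}\,3^{-4r}(1-\theta^2)^{m/2}.
\]
With this $\delta$, we have $\Psi^2\to-\ln(1-\theta^2)$ as $r\to\infty$. By
\eqref{eqn:theta}, $c\Psi<4B^2\theta$ for all large $r$.
\end{proof}

Taking $c=22B$ and recalling Corollary~\ref{cor:main}, we obtain the exact
range of validity of the original statement.

\begin{corollary}
For a given $B\ge1$, the guarantee \eqref{eqn:printed} is valid for all
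instances and all $\delta\in(0,1)$ if and only if $B\le11/2$.
\end{corollary}

\section{Discussion}

The analysis of Search-and-Split needs no approximation of the function
classes. An exact average of sign vectors takes the place of the covers, and
the unknown change time contributes only a factor $m+1$ to a count. The
optimality shown in Theorem~\ref{thm:sharp} concerns the coefficient in front
of the square root, and is witnessed at small $\delta$. We do not claim that
the logarithms of $m$ are necessary. A natural question is whether they can
be removed by an argument of comparable length.

\section{Supplement: Proofs of the Two Classical Facts}
\label{sec:supp}

Both arguments are standard. The first is usually credited to Pajor
\cite{pajor}, and the second can be found in \cite[Lemma 2.2]{blm}.

\begin{proof}[Proof of Fact~\ref{fact:sauer}]
We show by induction on $m$ that every $V\subseteq\{\pm1\}^m$ shatters at
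least $|V|$ sets. For $m=0$ this holds because a nonempty $V$ shatters
$\emptyset$. For $m\ge1$, split $V$ into $V_+$ and $V_-$ according to the
last coordinate. By induction, these shatter at least $|V_+|$ and $|V_-|$
subsets of $\{1,\ldots,m-1\}$. A set $I$ shattered by either part is
shattered by $V$. If $I$ is shattered by both parts, then $V$ also shatters
$I\cup\{m\}$. So $V$ shatters at least $|V_+|+|V_-|$ sets. Under the
hypothesis of the fact, it follows that
\[
|V|\le\sum_{i=0}^p\binom mi
\le\Big(\frac mp\Big)^p\Big(1+\frac pm\Big)^m
\le\Big(\frac{em}p\Big)^p. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:hoeffding}]
The function $\varphi(a)=\ln\E e^{a(Z-\E Z)}$ has
$\varphi(0)=\varphi'(0)=0$. Its second derivative is the variance of $Z$
under the law reweighted by $e^{aZ}/\E e^{aZ}$, which is at most $1$ because
$|Z|\le1$. Taylor's theorem gives $\varphi(a)\le a^2/2$.
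\end{proof}

\end{document}
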